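\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{addendum}{Addendum}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Risk Concentration of Independent Heavy-Tailed Losses:\\
Second-Order Expansions Uniform in the Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Degen, Lambrigger and Segers expanded the risk concentration under
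Value-at-Risk for a fixed number of identically distributed losses. We prove
an expansion, as the confidence level tends to one, that is uniform over
portfolios of any size. The losses are independent and non-negative, and
their tails obey common bounds of power type and a common continuity
condition on the densities. Their scales are arbitrary, their tail indices
may differ, and their means may be infinite. For identically distributed
losses, second-order regular variation suffices and no density is needed.
If the second-order parameter is negative, the result is also uniform in the
portfolio weights, and we determine the next terms at tail index $1/2$,
where the usual convolution correction vanishes.
\end{abstract}

\section{Introduction}

Banks and insurers pool risks in the expectation that the pool needs less
capital than its parts. When capital is set by the Value-at-Risk
$\VaR_\alpha(X)=\inf\{y:\PP(X\le y)\ge\alpha\}$, the effect of pooling the
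losses $X_1,\dots,X_n$ is measured by the \emph{risk concentration}
\[
C_n(\alpha)=\frac{\VaR_\alpha(X_1+\dots+X_n)}
{\VaR_\alpha(X_1)+\dots+\VaR_\alpha(X_n)} .
\]
For non-negative, independent and identically distributed (iid) losses whose
tail is regularly varying with index $-1/\xi$, this ratio tends to
$n^{\xi-1}$ as $\alpha\to1$. \citet{DLS} found the leading term of
$C_n(\alpha)-n^{\xi-1}$ under a von Mises condition and second-order regular
variation. We recall their theorem as Proposition~\ref{prop:DLS}.

In that theorem $n$ is fixed. Yet a portfolio often has as many as
$1/(1-\alpha)$ positions, of unequal size and with unequal tails. An
expansion for fixed $n$ gives no control over such a portfolio.

\begin{ex}\label{ex:intro}
Let $\PP(X_j>y)=y^{-2}$ for $y\ge1$. The fixed-$n$ approximation to
$C_n(\alpha)$ is $n^{-1/2}+2(1-1/n)\sqrt{1-\alpha}$. For $n=1000$ and
$\alpha=0.999$ its terms are about $0.032$ and $0.063$, so the correction is
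twice the leading term. We shall see that, for this model, the expansion
nevertheless holds uniformly in $n$. For the Burr tail $(1+y^{1/4})^{-8}$,
which has the same index, it does not. There the fixed-$n$ approximation
tends to $0$ as $n\to\infty$, whereas
$C_n(\alpha)\to\EE X_1/\VaR_\alpha(X_1)$ by the law of large numbers.
\end{ex}

The theorem of \citet{DLS} rests on the convolution expansions of \citet{OW}
and \citet{BM05}, and it has been extended in several ways for a fixed number
of losses. \citet{MH} removed the smoothness assumption, \citet{MLH} treated
the conditional tail expectation, and \citet{MN} considered randomly weighted
sums. For dependent losses see \citet{Kor}, \citet{DK} and \citet{Liu}.
Recently \citet{CCLTY} obtained first-order results for a fixed number of
dependent losses with heterogeneous tails, and listed second-order
approximations as a topic for further work.

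A growing number of summands is the subject of large deviation theory. For
iid summands, tail expansions that are uniform in $n$ within a large
deviation zone are given by \citet{Vin} and \citet{BB}, under conditions on
the form or smoothness of the tail; see \citet{Vog} for error bounds.
First-order asymptotics for non-identically distributed summands are in
\citet{Bor}. \citet{BM09} expand the tail of an infinite weighted sum of iid
variables in terms of moments, under a summability condition on the weights.

The present paper has three results, all for independent non-negative losses
and $\alpha\to1$. None of them imposes a relation between $n$ and $\alpha$.
\begin{itemize}
\item Theorem~\ref{thm:main} expresses the Value-at-Risk of a portfolio as a
single-loss term plus a sum over pairs of losses. The error is of smaller
order than the natural scale of the pair sum, uniformly over all portfolios
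drawn from an admissible class (Definition~\ref{dfn:class}). Such a class
needs common bounds on $yf(y)/\Fb(y)$ and a common continuity condition on
the densities $f$ in the tail. Its members need not be regularly varying,
and finite and infinite means may be mixed.
\item Theorem~\ref{thm:iid} treats iid losses under second-order regular
variation alone, for all parameters $\xi>0$ and $\rho\le0$, uniformly in
$n$. For $\rho<0$ it is also uniform in the portfolio weights. For $\rho<0$,
Corollary~\ref{cor:range} deduces exactly how fast $n$ may grow in the
formula of \citet{DLS}.
\item The Addendum treats $\xi=2$ with $\rho<0$, again uniformly in $n$ and
in the weights. Here the convolution coefficient in \citet{DLS} is zero, and
those authors point out the resulting gap. Expansions were available for
special families \citep{BM05,KA}, but we know of none for $\rho<-1$ under
second-order regular variation alone, even for $n=2$.
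\end{itemize}
For iid losses with equal weights, the approximating formula itself is not
new. It is the corrected single-loss approximation of operational risk; see
\citet{BK}, \citet{Deg} and the review in \citet[Section~4]{HTSC}. If,
moreover, the tail is smooth and the mean finite, its uniform validity is a
quantile counterpart of the large deviation expansions cited above. What we
add is one estimate that covers all portfolio sizes and compositions,
together with the results that need no density.

Section~2 introduces the loss models. The results are stated in Section~3
and illustrated in Section~4. The two theorems and the Addendum are proved
in the Appendix.

\section{Preliminaries}

For a distribution function $F$ on $[0,\infty)$ with tail $\Fb=1-F$, put
\[
U(t)=F^{\leftarrow}(1-1/t),\qquad m(y)=\int_0^y\Fb(v)\,dv,\qquad
b(t)=\frac{m(U(t))}{U(t)} .
\]
Thus $m(y)=\EE(X\wedge y)$ for $X\sim F$. Whenever a level $\alpha$ is in
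play, we write $t=1/(1-\alpha)$, so that $\VaR_\alpha(X)=U(t)$. We say that
$F$ satisfies the \emph{von Mises condition} if it has a density $f$ near
infinity and $yf(y)/\Fb(y)\to1/\xi$ for some $\xi>0$. This holds if
$tU'(t)/U(t)\to\xi$.

\subsection{Second-order regular variation}

\begin{dfn}
Let $\xi>0$ and $\rho\le0$, and let $a$ be a measurable function that tends
to $0$ and is eventually positive or eventually negative. We write
$U\in2RV_{\xi,\rho}(a)$ if
\begin{equation}\label{eq:2RV}
\lim_{t\to\infty}\frac{U(ts)/U(t)-s^\xi}{a(t)}=s^\xi\,\frac{s^\rho-1}{\rho},
\qquad s>0,
\end{equation}
where $(s^\rho-1)/\rho$ means $\log s$ if $\rho=0$.
\end{dfn}

We use the following standard facts \citep[Section~2.3 and Appendix~B]{dHF}.
The convergence in \eqref{eq:2RV} is locally uniform, and $|a|$ is regularly
varying with index $\rho$. If $\rho<0$, there is a constant $c>0$ such that
\begin{equation}\label{eq:hall}
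U(t)=c\,t^\xi\bigl\{1+a(t)/\rho+o(a(t))\bigr\},
\end{equation}
and $a(ts)/a(t)\to s^\rho$ uniformly on $[s_0,\infty)$ for each $s_0>0$
\citep[Theorem~1.5.2]{BGT}. Under \eqref{eq:hall} we have
$\Fb(y)\sim(y/c)^{-1/\xi}$. With $\mu$ the mean of $F$, integration gives
\begin{equation}\label{eq:b}
b(t)\sim\frac{\mu}{c\,t^{\xi}}\quad(\xi<1),\qquad
b(t)\sim\frac{\log t}{t}\quad(\xi=1),\qquad
b(t)\sim\frac{\xi}{(\xi-1)\,t}\quad(\xi>1).
\end{equation}

Define
\[
\kappa_\xi=1\quad(\xi\le1),\qquad
\kappa_\xi=(1-\xi)\frac{\Gamma(1-1/\xi)^2}{2\,\Gamma(1-2/\xi)}\quad(\xi>1),
\]
with $1/\Gamma(0)=0$. So $\kappa_\xi$ vanishes only at $\xi=2$. In this
notation, the result we start from reads as follows. It is not used in our
proofs.

\begin{prop}[\citealp{DLS}]\label{prop:DLS}
Let the losses be positive and iid, with $tU'(t)/U(t)\to\xi$ and
$U\in2RV_{\xi,\rho}(a)$, where $\rho\ne-(1\wedge\xi)$. For fixed $n\ge2$, as
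$\alpha\to1$, we have $C_n(\alpha)=n^{\xi-1}+E_n(t)+o(|a(t)|+b(t))$, where
\[
E_n(t)=\begin{cases}
\kappa_\xi\,(n-1)\,n^{\xi-1-(1\wedge\xi)}\,b(t),
 &\rho<-(1\wedge\xi)\quad\text{(fast convergence)},\\[1mm]
n^{\xi-1}\,\dfrac{n^\rho-1}{\rho}\,a(t),
 &\rho>-(1\wedge\xi)\quad\text{(slow convergence)}.
\end{cases}
\]
\end{prop}

\subsection{Admissible classes and pair terms}

A statement that is uniform over portfolios requires tail conditions that
are uniform over the loss models.

\begin{dfn}\label{dfn:class}
A family $\mathcal F$ of distribution functions on $[0,\infty)$ is an
\emph{admissible class} if there are constants $p_0\in(0,1)$ and
$0<\beta_-\le\beta_+<\infty$ with the following properties. Each
$F\in\mathcal F$ has a point $u_F>0$ with $\Fb(u_F)=p_0$ and a positive
density $f$ on $(u_F,\infty)$, and
\begin{itemize}
\item[(A1)] $\beta_-\le yf(y)/\Fb(y)\le\beta_+$ for all $F\in\mathcal F$ and
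$y>u_F$;
\item[(A2)] for each $\eta>0$ there is a $\delta>0$ such that
$|f(y')/f(y)-1|\le\eta$ whenever $F\in\mathcal F$, $y,y'>u_F$,
$\Fb(y)\le\delta$ and $|y'/y-1|\le\delta$.
\end{itemize}
It is a \emph{von Mises class} if, in addition, each $F\in\mathcal F$ has a
\emph{tail index} $\beta_F$ such that
\begin{itemize}
\item[(A3)] $\sup\{|yf(y)/\Fb(y)-\beta_F|:F\in\mathcal F,\
\Fb(y)\le\delta\}\to0$ as $\delta\downarrow0$.
\end{itemize}
\end{dfn}

\begin{rmk}\label{rmk:class}
Nothing is assumed about $F$ below $u_F$. The conditions are invariant under
changes of scale, and (A1) and (A3) together imply (A2). Hence finitely many
laws that satisfy the von Mises condition, together with all their
rescalings, form a von Mises class. So do the Pareto laws with arbitrary
scale and with tail index in a compact subset of $(0,\infty)$. The rescalings
of $\Fb(y)=y^{-\beta}\exp(\eps\sin\log y)$, $y\ge1$, with $0<\eps<\beta$,
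form an admissible class, although this tail is not regularly varying.
\end{rmk}

A \emph{portfolio from $\mathcal F$} consists of finitely many independent
losses $X_1,\dots,X_n$ with distribution functions $F_j\in\mathcal F$. We
write $f_j,m_j,u_j,\beta_j$ for the quantities attached to $F_j$, and
\[
S=\sum_jX_j,\qquad T=\sum_j\Fb_j,\qquad h=\sum_jf_j,\qquad M=\sum_jm_j,\qquad
u=\max_ju_j .
\]
For $y>2u$ and $i\ne j$, define the \emph{pair term}
\begin{equation}\label{eq:d}
d_{ij}(y)=\int_0^{y/2}\frac{f_i(y-v)}{f_i(y)}\,\Fb_j(v)\,dv
-\frac{\Fb_i(y/2)\,\Fb_j(y/2)}{2f_i(y)} .
\end{equation}
It describes the interaction of two losses: by \eqref{eq:split} below,
$\PP(X_i+X_j>y)$ is exactly $(\Fb_i+\Fb_j+f_id_{ij}+f_jd_{ji})(y)$. In a von
Mises class, $d_{ij}/m_j$ is asymptotically given by the function
\begin{equation}\label{eq:kappa}
\kappa(\beta,\beta')=\begin{cases}
1,&\beta'\ge1,\\[1mm]
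(1-\beta')\Bigl\{\displaystyle\int_0^{1/2}(1-s)^{-\beta-1}s^{-\beta'}ds
-\frac{2^{\beta+\beta'-1}}{\beta}\Bigr\},&\beta'<1,
\end{cases}
\end{equation}
evaluated at $(\beta_i,\beta_j)$. We check in the Appendix that
$\kappa(1/\xi,1/\xi)=\kappa_\xi$.

\section{Main result}

Consider a portfolio from an admissible class, and let
$1-\alpha<2^{-\beta_+}p_0$. The equation
\[
T(x)=1-\alpha
\]
has a unique solution $x$, the single-loss approximation to
$\VaR_\alpha(S)$. By \eqref{eq:u} below, $x>2u$. Put
\[
\lambda_i=\frac{f_i(x)}{h(x)},\qquad
\Delta=\sum_{i\ne j}\lambda_i\,m_j(x)=\sum_j(1-\lambda_j)\,m_j(x).
\]
Sums over $i\ne j$ run over ordered pairs. One may think of $\lambda_i$ as
the chance that a loss of size $x$ comes from position $i$, and of $\Delta$
as the truncated mean of the remaining positions.

\begin{thm}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Let $\mathcal F$ be an admissible class. For each $\eps>0$ there
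is an $\alpha_0<1$, depending only on $\mathcal F$ and $\eps$, such that
\[
\Bigl|\VaR_\alpha(S)-x-\sum_{i\ne j}\lambda_i\,d_{ij}(x)\Bigr|\le\eps\Delta
\]
for all $\alpha\in(\alpha_0,1)$, all $n\ge2$ and all portfolios of $n$
losses from $\mathcal F$.
\item[(ii)] If $\mathcal F$ is a von Mises class, then, with the same
uniformity as $\alpha\to1$,
\[
\VaR_\alpha(S)=x+\sum_{i\ne j}\lambda_i\,\kappa(\beta_i,\beta_j)\,m_j(x)
+o(\Delta).
\]
\end{itemize}
\end{thm}

Division by $\sum_j\VaR_\alpha(X_j)$ gives the expansion of the risk
concentration.

\begin{rmk}
The sum in (ii) equals $\Delta$ if all $\beta_j\ge1$, and it equals
$\kappa_\xi\Delta$ if all $\beta_j=1/\xi$. In these cases, provided
$\xi\ne2$, the theorem determines $\VaR_\alpha(S)-x$ up to a factor that
tends uniformly to one. This includes portfolios dominated by a single
position, where $\Delta/x$ can be arbitrarily small. It also includes large
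portfolios as in Example~\ref{ex:intro}, where $\Delta$ exceeds $x$. For the
latter, the statement amounts to $\VaR_\alpha(S)\sim x+M(x)$.
\end{rmk}

We now turn to iid losses, where the density can be dispensed with. For
weights $w_1,\dots,w_n>0$ with sum $1$, put
\[
C_w(\alpha)=\frac{\VaR_\alpha(\sum_jw_jX_j)}{\VaR_\alpha(X_1)},\quad
\|w\|=\Bigl(\sum_jw_j^{1/\xi}\Bigr)^{\xi},\quad
\theta_j=\Bigl(\frac{w_j}{\|w\|}\Bigr)^{1/\xi},\quad
\Theta_r=\sum_j\theta_j^{\,r}.
\]
Note that $\Theta_1=1$. Equal weights give $C_w=C_n$, $\|w\|=n^{\xi-1}$ and
$\Theta_r=n^{1-r}$.

\begin{thm}\label{thm:iid}
Let $X_1,X_2,\dots$ be non-negative and iid with $U\in2RV_{\xi,\rho}(a)$,
where $\xi>0$ and $\rho\le0$. Their distribution function need not be
continuous.
\begin{itemize}
\item[(i)] As $\alpha\to1$, uniformly in $n\ge2$,
\begin{equation}\label{eq:iid}
C_n(\alpha)=\frac{U(nt)}{n\,U(t)}
\Bigl\{1+\bigl(\kappa_\xi+o(1)\bigr)(n-1)\,b(nt)+o\bigl(a(nt)\bigr)\Bigr\}.
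\end{equation}
If the von Mises condition is assumed instead of second-order regular
variation, \eqref{eq:iid} holds without the term $o(a(nt))$.
\item[(ii)] If $\rho<0$, then as $\alpha\to1$, uniformly in $n\ge2$ and in
the weights,
\begin{equation}\label{eq:weights}
C_w(\alpha)=\|w\|\Bigl\{1+\frac{\Theta_{1-\rho}-1}{\rho}\,a(t)
+\bigl(\kappa_\xi+o(1)\bigr)B_w(t)+o\bigl(a(t)\bigr)\Bigr\},
\end{equation}
where $B_w(t)=\sum_j(1-\theta_j)\,b(t/\theta_j)$.
\end{itemize}
\end{thm}

Since $b$ is regularly varying with index $-(1\wedge\xi)$, fixing $n$ in (i)
returns Proposition~\ref{prop:DLS}. By \eqref{eq:b}, the term $B_w$ in (ii)
satisfies, uniformly in $n$ and $w$,
\begin{equation}\label{eq:B}
\|w\|\,B_w(t)\sim\begin{cases}
\dfrac{\mu}{U(t)}\sum_j(1-\theta_j)\,w_j,&\xi<1,\\[3mm]
\dfrac1t\sum_jw_j(1-w_j)\log(t/w_j),&\xi=1,\\[3mm]
\dfrac{\xi}{(\xi-1)\,t}\,\|w\|\,(1-\Theta_2),&\xi>1.
\end{cases}
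\end{equation}

If $\xi=2$ and $a(t)=o(1/t)$, then \eqref{eq:weights} gives only
$C_w(\alpha)/\|w\|=1+o(1/t)$. A comparison with the L\'evy distribution
identifies the next terms.

\begin{addendum}
Assume the setting of Theorem~\ref{thm:iid} with $\xi=2$ and $\rho<0$. The
following hold as $\alpha\to1$, uniformly in $n\ge2$ and in the weights. If
$-2<\rho<0$, then
\[
C_w(\alpha)=\|w\|\Bigl\{1+\frac{\Theta_{1-\rho}-1}{\rho}\,a(t)
+o\bigl(a(t)\bigr)\Bigr\}.
\]
If $\rho\le-2$, then
\begin{equation}\label{eq:critical}
C_w(\alpha)=\|w\|\Bigl\{1+\frac{\Theta_{1-\rho}-1}{\rho}\,a(t)
+\frac{K_w}{t^2}+o\bigl(|a(t)|+t^{-2}\bigr)\Bigr\},
\end{equation}
where, with $c$ as in \eqref{eq:hall},
\[
K_w=\frac{\mu^*}{c}(\Theta_2-\Theta_3)-\frac{\pi}{6}(1-3\Theta_2+2\Theta_3),
\qquad
\mu^*=\int_0^\infty\Bigl(\Fb(v)-\sqrt{c/v}\Bigr)dv .
\]
Formula \eqref{eq:critical} also holds, with $a\equiv0$, if $U(t)=ct^2$ for
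all large $t$.
\end{addendum}

\begin{rmk}
At $\xi=2$, the boundary between slow and fast convergence thus lies at
$\rho=-2$ rather than at $\rho=-1$. Since
$1-3\Theta_2+2\Theta_3=6\sum_{i<j<k}\theta_i\theta_j\theta_k$, the
coefficient $K_w$ involves triples of losses as well as pairs.
\end{rmk}

\begin{rmk}
In particular models the displayed corrections may vanish or cancel, and the
results then give only an upper bound. This cannot be avoided: a positive
strictly stable law has $C_w(\alpha)=\|w\|$ for all $\alpha$. We also do not
give rates for the $o(1)$ terms.
\end{rmk}

\section{Examples}

We first determine for which portfolio sizes the correction $E_n(t)$ of
Proposition~\ref{prop:DLS} remains valid.

\begin{cor}\label{cor:range}
Let the losses be non-negative and iid with $U\in2RV_{\xi,\rho}(a)$, where
$\rho<0$ and $\rho\ne-(1\wedge\xi)$. Exclude the case $\xi=2$, $\rho<-1$, in
which $E_n=0$. Let $n=n(\alpha)\ge2$ be arbitrary. Then
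$C_n(\alpha)-n^{\xi-1}\sim E_n(t)$ as $\alpha\to1$ if and only if the
relevant condition below holds:
\begin{center}
\begin{tabular}{c|c|c}
 & $\rho<-(1\wedge\xi)$ & $\rho>-(1\wedge\xi)$\\ \hline
$\xi<1$ & no restriction & $n^{1-\xi}=o(|a(t)|\,U(t))$\\
$\xi=1$ & $\log n=o(\log t)$ & $\log n=o(t\,|a(t)|)$\\
$\xi>1$ & no restriction & no restriction
\end{tabular}
\end{center}
\end{cor}

\begin{proof}
Since $1-n^\rho\ge1-2^\rho>0$, \eqref{eq:weights} with equal weights gives
\[
C_n(\alpha)-n^{\xi-1}=(1+o(1))\,P+(\kappa_\xi+o(1))\,Q,
\]
where $P=n^{\xi-1}a(t)(n^\rho-1)/\rho$ and $Q=\|w\|B_w(t)$. By \eqref{eq:B},
$nQ/(n-1)$ is equivalent to $\mu/U(t)$, $\log(nt)/t$ and
$n^{\xi-1}\xi/((\xi-1)t)$ in the three rows respectively.

In the left column $P=o(Q)$, so the required equivalence holds if and only if
$\kappa_\xi Q\sim E_n(t)$. This is automatic for $\xi\ne1$, and it means
$\log(nt)\sim\log t$ for $\xi=1$. In the right column $E_n(t)=P$. If $\xi>1$,
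then $Q=o(P)$ always. If $\xi\le1$, the equivalence holds if and only if
$Q=o(P)$, which is the stated condition.
\end{proof}

\begin{ex}[Burr]
For $\Fb(y)=(1+y^{1/4})^{-8}$ we have $U(t)=(t^{1/8}-1)^4$, $\xi=1/2$,
$\rho=-1/8$ and $\mu=1/35$. Uniformly in $n\ge2$,
\[
C_n(\alpha)=\frac1{\sqrt n}
+\frac{4(1-n^{-1/8})}{\sqrt n\;t^{1/8}}\,(1+o(1))
+\frac{n-1}{35\,n\sqrt t}\,(1+o(1)).
\]
The last term is absent from $E_n(t)$. It overtakes the middle term when $n$
is of order $t^{3/4}$, and the first term when $n$ is of order $t$.

Now round these losses down to integers. This changes $U$ by at most
$1=o(a(t)U(t))$, so Theorem~\ref{thm:iid} still applies with the same $a$.
The difference $\VaR_\alpha(X_1+X_2)-U(2t)$ is now an integer, whereas
$m(U(2t))$ tends to a number in $(0,1)$. Hence the term $o(a(nt))$ in
\eqref{eq:iid} cannot be dropped without a smoothness assumption.
\end{ex}

\begin{ex}[Pareto with $\xi=2$]
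For $\Fb(y)=y^{-1/2}$, $y\ge1$, we have $c=1$ and $\mu^*=-1$. By the
Addendum, uniformly in $n\ge2$,
\[
C_n(\alpha)=n-\frac{n-1}{n}\Bigl(1+\frac{\pi(n-2)}{6}\Bigr)(1-\alpha)^2\,(1+o(1)).
\]
For $n=2$ this agrees with the exact formula
$\PP(X_1+X_2>y)=2\sqrt{y-1}/y$, $y\ge2$, which gives
$C_2(\alpha)=1+\sqrt{1-(1-\alpha)^2}$.
\end{ex}

\begin{ex}[Two tail indices]
Combine one Pareto loss on $[1,\infty)$ with tail index $\beta<1$ and $N$
Pareto losses on $[1,\infty)$ with tail index $\beta'>1$ and mean $\mu'$, all
independent. Then $x^{-\beta}+Nx^{-\beta'}=1-\alpha$, and the share of the
first loss is $\lambda=\beta x^{-\beta}/(\beta x^{-\beta}+N\beta'x^{-\beta'})$.
Its truncated mean contributes
$O((1-\lambda)x^{1-\beta})=O(Nx^{1-\beta'})=o(N)$ to $\Delta$.
Theorem~\ref{thm:main}(ii) therefore gives, uniformly in $N\ge1$,
\[
\VaR_\alpha(S)=x+(N-1+\lambda)\,\mu'+o(N).
\]
\end{ex}

\section*{Appendix}

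To prove a uniform limit statement, it suffices to prove it along an
arbitrary sequence of portfolios and levels, and we may pass to subsequences.
We suppress the index of the sequence. Labels $i,j$, subportfolios, and
parameters ranging over a compact set may all vary along the sequence, so
every estimate is uniform in them. We write $A\asymp B$ if $A=O(B)$ and
$B=O(A)$.

Integrating (A1), we obtain
\begin{equation}\label{eq:potter}
(y/y')^{\beta_+}\le\Fb_j(y')/\Fb_j(y)\le(y/y')^{\beta_-},
\qquad u_j\le y\le y'.
\end{equation}
In particular, if $q=\max_j\Fb_j(y)<p_0$, then
\begin{equation}\label{eq:u}
u/y\le(q/p_0)^{1/\beta_+}.
\end{equation}
Suppose that $T(y)\to0$. Then $u=o(y)$, and we shall use the following
consequences freely.
\begin{itemize}
\item For $s$ in a compact subset of $(0,\infty)$, we have
$yf_j(sy)\asymp\Fb_j(sy)\asymp\Fb_j(y)$, and hence $T(sy)\to0$.
\item We have $y\Fb_j(y)\le m_j(y)\le\eps y+y\Fb_j(\eps y)$ for all $\eps>0$,
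and hence $\max_jm_j(y)=o(y)$.
\item If $y'\sim y$, then $\Fb_j(y')\sim\Fb_j(y)$, $f_j(y')\sim f_j(y)$ and
$m_j(y')\sim m_j(y)$, by \eqref{eq:potter}, (A2) and the concavity of $m_j$
respectively.
\end{itemize}

The first lemma is a uniform, local form of the principle of a single big
jump. Its proof combines truncation, as in \citet{FN}, with the conditioning
identity of \citet{AK}.

\begin{lem}\label{lem:jump}
Consider portfolios of $n\ge1$ losses from an admissible class, with
$T(y)\to0$ and $M(y)=O(y)$. Let $q=\max_j\Fb_j(y)$, let $s$ range over a
compact subset of $(0,\infty)$, and put $z=M(y)+sy$. Then:
\begin{itemize}
\item[(a)] $(S-M(y))/y\to0$ in probability;
\item[(b)] $\PP(\sum_j(X_j\wedge u)\ge z)=O(q^k)$ for every $k$;
\item[(c)] $\PP(S>z)\sim T(sy)$;
\item[(d)] the measure $\PP(S\in\cdot\,,\ \max_jX_j>u)$ has a density $g$
with $g(z)\sim h(sy)$.
\end{itemize}
If $M(y)=o(y)$, then (b)--(d) also hold with $z=sy$.
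\end{lem}

\begin{proof}
For each $\eps>0$ we have $\PP(\max_jX_j>\eps y)\le T(\eps y)\to0$. The
variable $\sum_j(X_j\wedge y)$ has mean $M(y)$ and variance at most
$\eps yM(y)+y^2T(\eps y)$. Its variance is thus $o(y^2)$, and (a) follows.

For $0<r\le1$, the variables $X_j\wedge ry$ lie in $[0,ry]$. Their sum has
mean at most $M(y)$ and variance at most $ryM(y)$. Bernstein's inequality
gives
\begin{equation}\label{eq:bern}
\PP\Bigl(\sum_j(X_j\wedge ry)\ge M(y)+\frac{sy}2\Bigr)
\le\exp\Bigl(-\frac{(sy/2)^2}{2ry\,(M(y)+sy/6)}\Bigr)\le e^{-c_1/r},
\end{equation}
with a constant $c_1>0$. Taking $r=u/y$ and using \eqref{eq:u} proves (b).

Put $S_j'=S-X_j$, $N_j=u\vee\max_{i\ne j}X_i$ and $R_j=N_j\vee(z-S_j')$.
There are no atoms above $u$, so the events $\{X_j>N_j\}$ partition
$\{\max_jX_j>u\}$ up to a null set. Conditioning on $(X_i)_{i\ne j}$ in the
$j$th event yields
\begin{align*}
\PP\bigl(S>z,\ \max\nolimits_jX_j>u\bigr)&=\sum_j\EE\,\Fb_j(R_j),\\
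g(z)&=\sum_j\EE\bigl[f_j(R_j);\ z-S_j'>N_j\bigr].
\end{align*}
By the first paragraph, $N_j/y\to0$ and $(z-S_j')/(sy)\to1$ in probability.
Hence both
\[
\frac{\Fb_j(R_j)}{\Fb_j(sy)}\qquad\text{and}\qquad
\frac{f_j(R_j)}{f_j(sy)}\,\mathbf 1\{z-S_j'>N_j\}
\]
tend to $1$ in probability. Since $R_j\ge u$, (A1) and \eqref{eq:potter}
bound them by a constant times $1+(y/R_j)^{\beta_++1}$.

If $r\le1\wedge(s/2)$ and $R_j\le ry$, then $X_i\le ry$ for all $i\ne j$, and
$S_j'\ge M(y)+sy/2$. So $\PP(R_j\le ry)\le e^{-c_1/r}$ by \eqref{eq:bern}, and
every moment of $y/R_j$ is bounded. The two ratios are therefore uniformly
integrable, and their expectations tend to $1$, uniformly in $j$. Summing
over $j$ gives (d). It also gives (c), because the event
$\{S>z,\ \max_jX_j\le u\}$ has probability $O(q^2)=o(T(sy))$ by (b).

For the last assertion, replace $s$ by $s-M(y)/y$.
\end{proof}

Applied to every partial sum, this first-order statement yields a
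second-order one.

\begin{lem}\label{lem:tail}
For portfolios of $n\ge2$ losses from an admissible class with $M(y)=o(y)$,
\[
\PP(S>y)=T(y)+\sum_{i\ne j}f_i(y)\,d_{ij}(y)
+o\Bigl(\sum_{i\ne j}f_i(y)\,m_j(y)\Bigr).
\]
\end{lem}

\begin{proof}
We have $T(y)\le M(y)/y\to0$. Label the losses so that
$\Fb_1(y)\le\dots\le\Fb_n(y)$. Let $2\le j\le n$ and $W=X_1+\dots+X_{j-1}$.
Lemma~\ref{lem:jump} applies to this subportfolio, whose quantities we mark
with a star. In particular $q_*=\Fb_{j-1}(y)\le\Fb_j(y)$.

We have $\PP(W+X_j>y)-\PP(W>y)=\EE[\Fb_j(y-W);W\le y]$. Split the expectation
at $W=y/2$. On $\{W\le y/2\}$, write
$\Fb_j(y-W)=\Fb_j(y)+\int_0^Wf_j(y-v)\,dv$ and apply Fubini's theorem. This
gives
\begin{equation}\label{eq:split}
\PP(W+X_j>y)-\PP(W>y)-\Fb_j(y)=I_1+I_2-I_3,
\end{equation}
where
\begin{gather*}
I_1=\int_0^{y/2}f_j(y-v)\,\PP(W>v)\,dv,\qquad
I_2=\EE\bigl[\Fb_j(y-W);\ y/2<W\le y\bigr],\\
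I_3=\Fb_j(y/2)\,\PP(W>y/2).
\end{gather*}
We claim that $I_k\sim J_k$ for $k=1,2,3$, uniformly in $j$, where
\begin{gather*}
J_1=\int_0^{y/2}f_j(y-v)\,T_*(v)\,dv,\qquad
J_2=\int_0^{y/2}h_*(y-v)\,\Fb_j(v)\,dv,\\
J_3=\Fb_j(y/2)\,T_*(y/2).
\end{gather*}

For $k=3$ this is Lemma~\ref{lem:jump}(c).

For $k=2$, parts (b) and (d) give $I_2=(1+o(1))J_2+O(q_*^3)$. The last term
is negligible because, by the labelling and \eqref{eq:potter},
\[
J_2\ge\Fb_j(y)\{T_*(y/2)-T_*(y)\}\ge(2^{\beta_-}-1)\,q_*^2 .
\]

For $k=1$, fix $\eta>0$. By (A2) there is an $\eps\in(0,1/2)$ such that
eventually $|f_j(y-v)/f_j(y)-1|\le\eta$ for $0\le v\le\ell$, where
$\ell=\eps y$. On $[\ell,y/2]$, part (c) gives $\PP(W>v)\sim T_*(v)$
uniformly. For $[0,\ell]$, note that
\[
1-\prod_{i<j}\Bigl(1-\frac{X_i\wedge\ell}{\ell}\Bigr)
\le\frac{W\wedge\ell}{\ell}\le\sum_{i<j}\frac{X_i\wedge\ell}{\ell}.
\]
Taking expectations gives
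$\ell(1-e^{-M_*(\ell)/\ell})\le\EE(W\wedge\ell)\le M_*(\ell)$. Since
$M_*(\ell)/\ell\to0$, it follows that
$\int_0^\ell\PP(W>v)\,dv\sim\int_0^\ell T_*(v)\,dv$. As $\eta$ is arbitrary,
$I_1\sim J_1$.

By \eqref{eq:d}, $J_1+J_2-J_3=\sum_{i<j}(f_id_{ij}+f_jd_{ji})(y)$. Each $J_k$
is of order at most $\sum_{i<j}(f_im_j+f_jm_i)(y)$. Summing \eqref{eq:split}
over $j=2,\dots,n$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\alpha\to1$ and put $D=\sum_{i\ne j}\lambda_id_{ij}(x)$. We must show
that $\VaR_\alpha(S)=x+D+o(\Delta)$. By \eqref{eq:d},
$d_{ij}(x)=O(m_j(x))$, so $D=O(\Delta)$. We may assume that $M(x)/x$ has a
limit in $[0,\infty]$.

\emph{Case 1: $M(x)=o(x)$.} Fix $\eps>0$ and let $y=x+D\pm\eps\Delta$. Since
$0<\Delta\le M(x)$, we have $y\sim x$ and $M(y)=o(y)$.

Compare \eqref{eq:d} at $y$ and at $x$. On $[0,(x\wedge y)/2]$ the integrands
agree up to a factor $1+o(1)$, and so do the subtracted terms. The remaining
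interval has length $o(x)$, and the integrand there is $O(\Fb_j(x))$. Hence
$d_{ij}(y)=d_{ij}(x)+o(m_j(x))$. Also
$T(y)=1-\alpha-(1+o(1))\,h(x)(y-x)$. Lemma~\ref{lem:tail} now gives
\[
\PP(S>y)=T(y)+h(x)\{D+o(\Delta)\}=1-\alpha+h(x)\,\Delta\,\{\mp\eps+o(1)\}.
\]
So eventually $|\VaR_\alpha(S)-x-D|\le\eps\Delta$.

\emph{Case 2: $x=O(M(x))$.} Here $M(x)-\Delta\le\max_jm_j(x)=o(x)$, so
$\Delta\sim M(x)$. Given $\eta>0$, split the integral in \eqref{eq:d} at
$\eps x$, with $\eps$ chosen by (A2). Eventually
\[
|d_{ij}(x)-m_j(x)|\le\eta\,m_j(x)+O\bigl(x\Fb_j(\eps x)\bigr).
\]
Hence $|D-\Delta|\le\eta M(x)+O(xT(\eps x))$, and therefore $D\sim M(x)$.

Put $y=x+M(x)$, so that $y\asymp\Delta$. It remains to show that
$\VaR_\alpha(S)\sim y$. We have $T(y)\to0$ and
$0\le M(y)-M(x)\le yT(x)=o(y)$, so Lemma~\ref{lem:jump} applies. We may
assume that $x/y\to s_0\ge0$. For fixed $s>0$, part (c) gives
\[
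\frac{\PP(S>M(y)+sy)}{1-\alpha}\sim\frac{T(sy)}{T(x)} .
\]
By \eqref{eq:potter}, the upper limit of this ratio is below $1$ if $s>s_0$,
and its lower limit is above $1$ if $0<s<s_0$. For $s<0$, part (a) gives
$\PP(S>M(y)+sy)\to1$. Thus
$\VaR_\alpha(S)=M(y)+s_0y+o(y)=y+o(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
It suffices to show that $d_{ij}(x)/m_j(x)-\kappa(\beta_i,\beta_j)\to0$. We
may assume that $\beta_i\to\beta$ and $\beta_j\to\beta'$. Put
$\gamma=\max(1-\beta',0)$. By (A3), locally uniformly in $s>0$,
\[
\frac{\Fb_j(sx)}{\Fb_j(x)}\to s^{-\beta'},\qquad
\frac{\Fb_i(sx)}{xf_i(x)}\to\frac{s^{-\beta}}{\beta},\qquad
\frac{f_i(sx)}{f_i(x)}\to s^{-\beta-1}.
\]

We first prove a uniform version of Karamata's theorem:
\begin{equation}\label{eq:karamata}
\frac{x\Fb_j(x)}{m_j(x)}
=\Bigl(\int_0^1\frac{\Fb_j(sx)}{\Fb_j(x)}\,ds\Bigr)^{-1}\to\gamma .
\end{equation}
If $\beta'\ge1$, this follows from Fatou's lemma. Otherwise fix
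$\beta''\in(\beta',1)$. By (A3) there is a $p_1\in(0,p_0)$ such that
eventually $vf_j(v)/\Fb_j(v)\le\beta''$ for $v\ge v_1$, where
$\Fb_j(v_1)=p_1$. Thus $\Fb_j(sx)\le s^{-\beta''}\Fb_j(x)$ for
$v_1/x\le s\le1$. For smaller $s$,
\[
\Fb_j(sx)\le1=\Fb_j(v_1)/p_1\le p_1^{-1}s^{-\beta''}\Fb_j(x).
\]
Dominated convergence gives \eqref{eq:karamata}.

Let $\nu$ be the probability measure on $[0,1]$ with density
$x\Fb_j(sx)/m_j(x)$. By \eqref{eq:karamata}, $\nu[s,1]\to1-s^\gamma$ for
$0<s\le1$. So $\nu$ converges weakly to the law $\nu_\gamma$ with
distribution function $s^\gamma$, where $\nu_0$ is the point mass at $0$. By
\eqref{eq:d},
\[
\frac{d_{ij}(x)}{m_j(x)}\to\int_{[0,1/2]}(1-s)^{-\beta-1}\,\nu_\gamma(ds)
-\frac{\gamma\,2^{\beta+\beta'-1}}{\beta}=\kappa(\beta,\beta').
\]
This representation also shows that $\kappa$ is continuous. Hence
$\kappa(\beta_i,\beta_j)$ has the same limit.
\end{proof}

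To evaluate $\kappa(\beta,\beta)$ for $\beta=1/\xi<1$, integrate the identity
\[
\frac{d}{ds}\bigl\{s^{1-\beta}(1-s)^{-\beta}\bigr\}
=(1-2\beta)\,s^{-\beta}(1-s)^{-\beta}+\beta\,s^{-\beta}(1-s)^{-\beta-1}
\]
over $(0,1/2)$. By the symmetry of the beta integral,
\[
2^{2\beta-1}=\frac{\Gamma(1-\beta)^2}{2\,\Gamma(1-2\beta)}
+\beta\int_0^{1/2}s^{-\beta}(1-s)^{-\beta-1}ds .
\]
Inserting this in \eqref{eq:kappa} gives $\kappa(1/\xi,1/\xi)=\kappa_\xi$.

\medskip
To remove the density assumption, we enclose the loss between two smooth
ones and use the monotonicity of Value-at-Risk.

\begin{lem}\label{lem:sandwich}
Let $U\in2RV_{\xi,\rho}(a)$ and $0<\eps<1/2$. For every sufficiently large
$t_1$ there are tail quantile functions $U_-\le U\le U_+$ of laws on
$[0,\infty)$ that satisfy the von Mises condition with the same $\xi$, such
that $U_\pm=U$ on $(1,t_1]$, $|U_\pm-U|\le2\eps|a|U\le2\eps U$ on
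$(t_1,\infty)$, and
\[
U_\pm(t)=U(t)\bigl\{1\pm\eps|a(t)|+o(a(t))\bigr\},\qquad t\to\infty .
\]
\end{lem}

\begin{proof}
Let $k_1=\int_1^es^{\rho-1}ds$ and $k_2=\int_1^e(s^\rho-1)/(\rho s)\,ds$. For
large $t$ put
\[
\tilde a(t)=\frac1{k_1}\int_1^ea(ts)\,\frac{ds}{s},\qquad
\log V_\pm(t)=\int_1^e\log U(ts)\,\frac{ds}{s}-\frac\xi2
-k_2\,\tilde a(t)\pm\eps|\tilde a(t)| .
\]
Then $\tilde a\sim a$. By \eqref{eq:2RV}, uniformly for $1\le s\le e$,
\[
\log U(ts)=\log U(t)+\xi\log s+a(t)\,\frac{s^\rho-1}{\rho}+o(a(t)).
\]
Hence $V_\pm=U\{1\pm\eps|a|+o(a)\}$. The functions $\tilde a$ and $V_\pm$ are
locally Lipschitz. Outside a null set,
$t\tilde a'(t)=\{a(et)-a(t)\}/k_1\to0$ and
\[
tV_\pm'(t)/V_\pm(t)=\log\{U(et)/U(t)\}+o(1)\to\xi .
\]
Take $t_1$ so large that, on $[t_1,\infty)$, the functions $V_\pm$ are
increasing, $V_-\le U\le V_+$, $|a|\le1$ and $|V_\pm-U|\le2\eps|a|U$. Let
$U_\pm=U$ on $(1,t_1]$. On $(t_1,\infty)$ let $U_+=V_+$ and
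$U_-=U(t_1)\vee V_-$. These functions are non-negative, non-decreasing and
left-continuous. Near infinity their inverses $1/\Fb_\pm$ are locally
Lipschitz, so the densities exist there and have versions with
$yf_\pm(y)/\Fb_\pm(y)\to1/\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\emph{Step 1: $F$ satisfies the von Mises condition.} By
Remark~\ref{rmk:class}, Theorem~\ref{thm:main}(ii) applies to the rescalings
of $F$, and it reads $\VaR_\alpha(S)=x+(\kappa_\xi+o(1))\Delta$. For the
portfolio $X_1,\dots,X_n$ we have $x=U(nt)$ and $\Delta=(n-1)\,x\,b(nt)$.
This gives (i) without the term $o(a(nt))$.

For (ii), consider $S=\sum_j\theta_j^\xi X_j=\sum_jw_jX_j/\|w\|$. Since
$\Fb(U(t))=1/t$ for large $t$, inverting \eqref{eq:hall} gives
\begin{equation}\label{eq:inverse}
\Fb(c\tau^\xi)=\frac1\tau\Bigl\{1+\frac{a(\tau)}{\xi\rho}+o(a(\tau))\Bigr\},
\qquad\tau\to\infty .
\end{equation}
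Apply this at $\tau/\theta_j\ge\tau$ and sum over $j$. Uniformly in $n$ and
$w$,
\[
T(c\tau^\xi)=\frac1\tau\Bigl\{1+\frac{\Theta_{1-\rho}\,a(\tau)}{\xi\rho}
+o(a(\tau))\Bigr\}.
\]
Solving $T(x)=1/t$, we obtain
\[
x=c\,t^\xi\Bigl\{1+\frac{\Theta_{1-\rho}}{\rho}\,a(t)+o(a(t))\Bigr\}
=U(t)\Bigl\{1+\frac{\Theta_{1-\rho}-1}{\rho}\,a(t)+o(a(t))\Bigr\}.
\]
In particular $x/\theta_j^\xi\sim U(t/\theta_j)$, uniformly in $j$. Hence
$\lambda_j\sim\theta_j$ and
$m_j(x)=\theta_j^\xi\,m(x/\theta_j^\xi)\sim x\,b(t/\theta_j)$. Therefore
$\Delta=\sum_{i\ne j}\lambda_im_j(x)\sim U(t)B_w(t)$, which proves
\eqref{eq:weights}. Of second-order regular variation, this step used only
\eqref{eq:hall} and the regular variation of $|a|$.

\emph{Step 2: general $F$.} Fix $0<\eps<1/(3+|\rho|)$ and take $U_\pm$ from
Lemma~\ref{lem:sandwich}. Write $X_j=U(\Pi_j)$ and $X_j^\pm=U_\pm(\Pi_j)$,
where the $1/\Pi_j$ are iid uniform on $(0,1)$. Then
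\begin{equation}\label{eq:squeeze}
\VaR_\alpha\Bigl(\sum_jw_jX_j^-\Bigr)\le\VaR_\alpha\Bigl(\sum_jw_jX_j\Bigr)
\le\VaR_\alpha\Bigl(\sum_jw_jX_j^+\Bigr).
\end{equation}
Since $|X_j^\pm-X_j|\le2\eps X_j$, we have $|m_\pm-m|\le2\eps m$. As
$U_\pm\sim U$, it follows that $|b_\pm-b|\le3\eps b$ near infinity. If
$\rho<0$, then $U_\pm$ satisfies \eqref{eq:hall} with the same $c$ and with
$a_\pm=a\pm\eps\rho|a|$, which is eventually a positive multiple of $a$.

Apply Step 1 to the outer terms of \eqref{eq:squeeze}. For $\alpha$ close
enough to $1$, the error inside the braces of \eqref{eq:iid} is then at most
$c_2\eps\{|a(nt)|+(n-1)b(nt)\}$, and the error inside the braces of
\eqref{eq:weights} is at most $c_2\eps\{|a(t)|+B_w(t)\}$. Here $c_2$ depends
only on $\xi$ and $\rho$. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of the Addendum]
If $-1<\rho<0$, then $B_w(t)=O(1/t)=o(a(t))$, and \eqref{eq:weights} gives
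the claim. So let $\rho\le-1$. We prove \eqref{eq:critical} for $\rho<-1$,
and the same formula without $K_w$ for $\rho=-1$. This suffices, since
$t^{-2}=o(a(t))$ when $\rho>-2$. In Steps 1--4 we assume the von Mises
condition and \eqref{eq:hall}. These steps also cover $U(t)=ct^2$: take
$a\equiv0$ and any $\rho<-1$.

\emph{Step 1: comparison with the L\'evy law.} Let $Z=\pi c/(2N^2)$ with $N$
standard normal, and let $G$ be its distribution function. It has a bounded
density and satisfies the von Mises condition with $\xi=2$. Moreover
\[
\EE e^{-rZ}=e^{-\sqrt{\pi cr}},\qquad
\Gb(c\tau^2)=\frac1\tau\Bigl\{1-\frac{\pi}{12\tau^2}+O(\tau^{-4})\Bigr\}.
\]
For iid copies $Z_j$, the sum $\sum_j\theta_j^2Z_j$ thus has law $G$. Put
$H=\Fb-\Gb$. If $\rho<-1$, then $H$ is integrable by \eqref{eq:inverse}.
Letting $r\downarrow0$ in
\[
\int_0^\infty e^{-rv}\Bigl(\sqrt{c/v}-\Gb(v)\Bigr)dv
=\sqrt{\frac{\pi c}{r}}-\frac{1-e^{-\sqrt{\pi cr}}}{r}
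\]
then shows that
\begin{equation}\label{eq:intH}
\int_0^\infty H(v)\,dv=\mu^*+\frac{\pi c}{2}.
\end{equation}

Label the weights so that $\theta_1\le\dots\le\theta_n$. Put
$S=\sum_j\theta_j^2X_j$, $y=c\tau^2$ and $\omega(\tau)=|a(\tau)|+\tau^{-2}$,
and let $\tau\to\infty$. Following Lindeberg's replacement method, take the
$Z_j$ independent of the $X_j$ and let
$W_j=\sum_{i<j}\theta_i^2X_i+\sum_{i>j}\theta_i^2Z_i$. Then
\begin{equation}\label{eq:lindeberg}
\PP(S>y)-\Gb(y)=\sum_j\EE\Bigl[H\Bigl(\frac{y-W_j}{\theta_j^2}\Bigr);\
W_j\le y\Bigr]=\sum_j(L_j+L_j'),
\end{equation}
where $L_j$ is the contribution of $\{W_j\le y/2\}$ and $L_j'$ that of
$\{y/2<W_j\le y\}$.

The summands of $W_j$ form a portfolio from the von Mises class of
rescalings of $F$ and $G$. For this portfolio $M(y)=O(\sqrt y)$,
$q=O(\theta_n/\tau)$, $u=O(1)$, and
\begin{equation}\label{eq:h}
h(sy)\sim\frac{1-\theta_j}{2c\tau^3}\,s^{-3/2},\qquad 1/2\le s\le1 .
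\end{equation}
So Lemma~\ref{lem:jump} applies to it, uniformly in $j$.

\emph{Step 2: the terms $L_j$.} By \eqref{eq:inverse} and the expansion of
$\Gb$, uniformly in $0<\theta\le1$ and $1/2\le s\le1$,
\[
H\Bigl(\frac{sy}{\theta^2}\Bigr)=\frac\theta\tau\Bigl\{
s^{(\rho-1)/2}\,\frac{\theta^{-\rho}a(\tau)}{2\rho}
+s^{-3/2}\,\frac{\pi\theta^2}{12\tau^2}+o(\omega(\tau))\Bigr\}.
\]
Since $W_j/y\to0$ in probability, bounded convergence gives
\begin{equation}\label{eq:L}
\sum_jL_j=\frac1\tau\Bigl\{\frac{\Theta_{1-\rho}\,a(\tau)}{2\rho}
+\frac{\pi\Theta_3}{12\tau^2}+o(\omega(\tau))\Bigr\}.
\end{equation}

\emph{Step 3: the terms $L_j'$.} Let $A_j$ be the event that all summands of
$W_j$ are at most $u$. By Lemma~\ref{lem:jump}(d), the measure
$\PP(W_j\in\cdot\,,A_j^c)$ has a density that is uniformly equivalent to
\eqref{eq:h} on $[y/2,y]$. By part (b), $A_n$ contributes $O(\tau^{-4})$ to
$L_n'$.

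For $j<n$, one summand of $W_j$ is $\theta_n^2Z_n$, whose density is
$O(\theta_n^{-2})$. On $A_j\cap\{W_j\ge y/2\}$ the other summands are at most
$u$ and add up to at least $y/2-u\ge y/4$. By part (b), this has probability
$O(q^4)$. Conditioning on these other summands shows that
$\PP(W_j\in\cdot\,,A_j)$ has a density on $[y/2,y]$ of order
$O(\theta_n^{-2}q^4)=O(\theta_n^2\tau^{-4})$. This is negligible against
\eqref{eq:h}, because $\theta_n\le1-\theta_j$.

Altogether, with an $o(1)$ that is uniform in $j$ and $v$,
\[
\sum_jL_j'=\sum_j\frac{\theta_j^2(1-\theta_j)}{2c\tau^3}
\int_0^{y/(2\theta_j^2)}\frac{1+o(1)}{(1-\theta_j^2v/y)^{3/2}}\,H(v)\,dv
+O(\tau^{-4}).
\]
If $\rho<-1$, the integrals tend to \eqref{eq:intH} by dominated convergence,
uniformly in $j$. Hence
\begin{equation}\label{eq:Lprime}
\sum_jL_j'=\frac{1}{2\tau^3}\Bigl\{\Bigl(\frac{\mu^*}{c}+\frac\pi2\Bigr)
(\Theta_2-\Theta_3)+o(1)\Bigr\}.
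\end{equation}
If $\rho=-1$, then $v^{3/4}H(v)$ is bounded on $(0,\infty)$. The $j$th
integral is then $O((\tau/\theta_j)^{1/2})$, so
$\sum_jL_j'=O(\tau^{-5/2})=o(a(\tau)/\tau)$.

\emph{Step 4: inversion.} By \eqref{eq:lindeberg}, \eqref{eq:L} and
\eqref{eq:Lprime},
\[
\PP(S>c\tau^2)=\frac1\tau\Bigl\{1+\frac{\Theta_{1-\rho}\,a(\tau)}{2\rho}
+\frac{K_w}{2\tau^2}+o(\omega(\tau))\Bigr\},
\]
since $K_w=(\mu^*/c+\pi/2)(\Theta_2-\Theta_3)-\pi(1-\Theta_3)/6$. For
$\rho=-1$ the same holds with $K_w$ replaced by $0$. Evaluate this at
\[
\tau=t\Bigl\{1+\frac{\Theta_{1-\rho}\,a(t)}{2\rho}+\frac{K_w}{2t^2}
\pm\eps\,\omega(t)\Bigr\}.
\]
The result is $t^{-1}\{1\mp\eps\omega(t)+o(\omega(t))\}$. As $\eps>0$ is
arbitrary,
\[
\VaR_\alpha(S)=c\,t^2\Bigl\{1+\frac{\Theta_{1-\rho}}{\rho}\,a(t)
+\frac{K_w}{t^2}+o(\omega(t))\Bigr\}.
\]
The claim follows from $C_w(\alpha)=\|w\|\,\VaR_\alpha(S)/U(t)$ and
\eqref{eq:hall}.

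\emph{Step 5: general $F$.} Apply Step 4 to the outer terms of
\eqref{eq:squeeze}. They have the same $c$, and $a_\pm=a\pm\eps\rho|a|$. If
$\rho<-1$ and $t_1$ is large enough, then
\[
\int_0^\infty|\Fb_\pm(v)-\Fb(v)|\,dv=\EE|X_1^\pm-X_1|
\le2\eps\int_{t_1}^\infty|a(s)|\,U(s)\,\frac{ds}{s^2}\le\eps .
\]
So the integral defining $\mu^*$ converges absolutely, and
$|\mu_\pm^*-\mu^*|\le\eps$. In all cases the error inside the braces is
therefore eventually at most a constant times $\eps\,\omega(t)$, with a
constant that depends only on $c$ and $\rho$. Letting $\eps\downarrow0$
completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen and Kroese(2006)]{AK}
Asmussen, S., Kroese, D.P., 2006. Improved algorithms for rare event
simulation with heavy tails. Advances in Applied Probability 38, 545--558.

\bibitem[Barbe and McCormick(2005)]{BM05}
Barbe, Ph., McCormick, W.P., 2005. Asymptotic expansions of convolutions of
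regularly varying distributions. Journal of the Australian Mathematical
Society 78, 339--371.

\bibitem[Barbe and McCormick(2009)]{BM09}
Barbe, Ph., McCormick, W.P., 2009. Asymptotic expansions for infinite
weighted convolutions of heavy tail distributions and applications. Memoirs
of the American Mathematical Society 197. arXiv:math/0412537.

\bibitem[Bingham et al.(1987)]{BGT}
Bingham, N.H., Goldie, C.M., Teugels, J.L., 1987. Regular Variation.
Cambridge University Press.

\bibitem[B\"ocker and Kl\"uppelberg(2005)]{BK}
B\"ocker, K., Kl\"uppelberg, C., 2005. Operational VaR: a closed-form
approximation. Risk 18(12), 90--93.

\bibitem[Borovkov(2005)]{Bor}
Borovkov, A.A., 2005. Large deviations for random walks with nonidentically
distributed jumps having infinite variance. Siberian Mathematical Journal
46(1).

\bibitem[Borovkov and Borovkov(2002)]{BB}
Borovkov, A.A., Borovkov, K.A., 2002. On probabilities of large deviations
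for random walks. I. Regularly varying distribution tails. Theory of
Probability and Its Applications 46(2).

\bibitem[Chen et al.(2026)]{CCLTY}
Chen, Y., Cheung, K.C., Ling, H.K., Tang, Q., Yam, S.C.P., 2026. Asymptotic
diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

\bibitem[Das and Kratz(2020)]{DK}
Das, B., Kratz, M., 2020. Risk concentration under second order regular
variation. Extremes 23, 381--410.

\bibitem[Degen(2010)]{Deg}
Degen, M., 2010. The calculation of minimum regulatory capital using
single-loss approximations. Journal of Operational Risk 5(4), 3--17.

\bibitem[Degen et al.(2010)]{DLS}
Degen, M., Lambrigger, D.D., Segers, J., 2010. Risk concentration and
diversification: second-order properties. Insurance: Mathematics and
Economics 46, 541--546. arXiv:0910.2367.

\bibitem[Fuk and Nagaev(1971)]{FN}
Fuk, D.Kh., Nagaev, S.V., 1971. Probability inequalities for sums of
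independent random variables. Theory of Probability and Its Applications 16,
643--660.

\bibitem[de Haan and Ferreira(2006)]{dHF}
de Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction.
Springer.

\bibitem[Hern\'andez et al.(2012)]{HTSC}
Hern\'andez, L., Tejero, J., Su\'arez, A., Carrillo-Men\'endez, S., 2012.
Percentiles of sums of heavy-tailed random variables: beyond the single-loss
approximation. arXiv:1203.2564.

\bibitem[Kortschak(2012)]{Kor}
Kortschak, D., 2012. Second order tail asymptotics for the sum of dependent,
tail-independent regularly varying risks. Extremes 15, 353--388.

\bibitem[Kortschak and Albrecher(2010)]{KA}
Kortschak, D., Albrecher, H., 2010. An asymptotic expansion for the tail of
compound sums of Burr distributed random variables. Statistics \&
Probability Letters 80, 612--620.

\bibitem[Liu(2026)]{Liu}
Liu, T., 2026. Copula geometry and second-order calibration of heavily right
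aggregation. arXiv:2609.29658.

\bibitem[Mao and Hu(2013)]{MH}
Mao, T., Hu, T., 2013. Second-order properties of risk concentrations without
the condition of asymptotic smoothness. Extremes 16, 383--405.

\bibitem[Mao et al.(2012)]{MLH}
Mao, T., Lv, W., Hu, T., 2012. Second-order expansions of the risk
concentration based on CTE. Insurance: Mathematics and Economics 51,
449--456.

\bibitem[Mao and Ng(2015)]{MN}
Mao, T., Ng, K.W., 2015. Second-order properties of tail probabilities of
sums and randomly weighted sums. Extremes 18, 403--435.

\bibitem[Vinogradov(1994)]{Vin}
Vinogradov, V., 1994. Refined Large Deviation Limit Theorems. Longman.

\bibitem[Vogel(2022)]{Vog}
Vogel, Q., 2022. Quantitative bounds for large deviations of heavy tailed
random variables. arXiv:2202.02935.

\end{thebibliography}
\end{document}
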